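\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{center}
{\LARGE How Many Units Does Nonlinear\\[4pt] Mediation Analysis Need?}\\[10pt]
{\large Minimax Rates for Synthetic Controls with a Gaussian Factor Mediator}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\noindent\textbf{Abstract:} The mediation analysis synthetic control (MASC) method is justified by a model in which the untreated outcome is linear in the mediator. We ask whether linearity is needed when the number of units is fixed. We let the response to the mediator be an unknown function of at most linear growth, shared by units with the same treatment status but free to change in every period. The mediator is exogenous and follows a factor model with known loadings, bounded factors and i.i.d.\ Gaussian shocks. The indirect effect, averaged over $K$ periods, can then be estimated uniformly consistently if and only if the mediator of at least one control unit has a synthetic control of its own, with weights of any sign. In that case, with one treated unit, the minimax mean squared error is $K^{-1+\Theta(1/\log\log K)}$. When $n_1$ treated and $n_0$ control units share the same untreated mediator mean, we find the constant in the exponent and show that the rate $1/K$ is attainable if and only if $4/n_0+1/n_1<1$.\par}

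\section{Introduction}
The synthetic control method (SCM) of \citet{ADH} evaluates an intervention with a handful of units followed over time. \citet{MP} extend it to causal channels. Their mediation analysis synthetic control (MASC) is a convex combination of controls that reproduces the history of the treated unit and also its post-intervention mediator. Its outcome estimates what the treated unit would have experienced without the intervention but with the mediator at its treated value. Recent work on mediation in panels uses difference-in-differences or fixed effects \citep{BCK,DWO,HO,WX} and relies on a large cross-section. For a fixed number of units, \citet{FP} show that SCM is generally biased when the fit is imperfect, and \citet{Kad} identifies time-invariant linear slopes in a factor model.

Matching the average mediator matches the average response to it only if that response is linear. \citet{MP} therefore take the untreated outcome to be linear in the mediator, with a slope that is unrestricted over time. For the second of the two usual decompositions they also need the treated outcome to be linear, an assumption they acknowledge to be restrictive. It is natural to ask what happens when the unrestricted slope of each period becomes an unrestricted \emph{function}. The outlook seems poor. Each function is seen at a few points only, these points need not surround the mediator of the treated unit, and no other period says anything about it.

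We show that the time-averaged effects can nevertheless be estimated at almost the parametric rate. The information comes from the factor model for the mediator, which \citet{MP} posit but do not use in the proof of their main result. It lets us build weights that balance all functions of the mediator in expectation, up to a negligible error, instead of balancing one function exactly. With an exogenous mediator, Gaussian mediator shocks and the bounds stated in Section \ref{frame}, we obtain three results.

First, uniformly consistent estimation is possible exactly when some control's mediator can be synthesized from the other units. With one treated unit and $v$ mediator factors this means $v+2$ controls, one more than is needed to span the loadings. Second, with one treated unit the minimax mean squared error over $K$ periods is then $K^{-1+\Theta(1/\log\log K)}$, and no fixed degree of smoothness improves it. Third, if the untreated mediators have a common mean, the rate $1/K$ is attainable exactly when
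\[
\frac{4}{\text{number of controls}}+\frac{1}{\text{number of treated units}}<1,
\]
and we determine the rate on and beyond this boundary. The consistency criterion and the third result also hold for the second decomposition, with the two groups interchanged.

The closest earlier work appears when periods are read as clusters. The linear model then resembles the random coefficient panels of \citet{Cha} and \citet{GP}. Without linearity, \citet{AM} and \citet{AI} remove cluster heterogeneity by conditioning on cluster-level statistics, which \citet{AI} derive from an exponential family for the regressors. We borrow this idea. Their root-$n$ theory concerns a binary treatment on a region of strict overlap, whereas our target is untrimmed and our rates are driven by the failure of strict overlap. Weighting by a ratio of mediator densities is due to \citet{Hong}. Estimating such a weight without bias follows \citet{Ste} and \citet{MLS}, and doing so approximately is in the spirit of \citet{DW}. Pairing polynomial estimators with moment-matching priors is the strategy of \citet{LNS} and \citet{CL}. To our knowledge, the criterion, the threshold and the rates are new.

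Section \ref{method} presents the model, the estimator and the results for general loadings; Section \ref{example} solves the case of a common mediator mean; and Section \ref{concl} concludes. The longer proofs are in the appendix.

\section{Mediation Analysis with an Unknown Response}\label{method}
\subsection{Notation and framework}\label{frame}
There are $J=n_0+n_1$ units, of which $n_d\ge1$ have treatment status $D_i=d$. Unit 1 is treated. In the post-intervention periods $t=1,\dots,K$, the potential mediators and outcomes are
\begin{align}
M_{it}(d)&=\gamma_t+\vartheta_t\varrho_i+\psi_t d+\nu_{it},\label{med}\\
Y_{it}(d,y)&=c_{it}+g_{dt}(y)+\epsilon_{it}.\label{out}
\end{align}
Here $y$ is a value of the mediator, $\vartheta_t$ is a row of $v\geq0$ factors, and the loadings $\varrho_i$ include any observed covariates. We observe $M_{it}=M_{it}(D_i)$ and $Y_{it}=Y_{it}(D_i,M_{it})$. In \citet{MP}, $c_{it}$ has a factor structure and $g_{dt}(y)=\varphi_t(d)y+d\rho_t(y)$. Dropping the index $i$ denotes a vector over the $J$ units.

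\begin{assumption}\label{A1}
The pairs $(\nu_t,\epsilon_t)$ are independent over $t$, with $\nu_t\sim N(0,I_J)$, $E(\epsilon_{it}\mid\nu_t)=0$ and $E(\epsilon_{it}^2\mid\nu_t)\le1$.
\end{assumption}
\begin{assumption}\label{A2}
All other terms are non-random. For a fixed $B>0$, we have $|\vartheta_t|,|\psi_t|,|c_{it}|\le B$, and $g_{dt}$ is measurable with $|g_{dt}(y)|\le B(1+|y-\gamma_t|)$. The time effects $\gamma_t$ are unrestricted.
\end{assumption}
\begin{assumption}\label{A3}
The $J\times(v+2)$ matrix $X$ with rows $x_i=(1,\varrho_i',D_i)$ is known and has full column rank.
\end{assumption}

Mean independence of $\epsilon_{it}$ from the mediator is also assumed in the appendix of \citet{MP}. Normality is an addition of ours. Section \ref{relax} discusses it, together with unknown loadings and an unknown shock variance. Once redundant loadings are removed, the rank condition holds whenever $\varrho_1$ is an affine combination of the control loadings. Nothing links $g_{dt}$ across periods or across $d$.

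The parameters of interest are the two average indirect effects
\[
\delta(d)=\frac1K\sum_{t=1}^K E\big[Y_{1t}(d,M_{1t}(1))-Y_{1t}(d,M_{1t}(0))\big],\qquad d\in\{0,1\}.
\]
MASC is mainly concerned with $d=0$. The average of the realized effects differs from $\delta(d)$ by $O(1/K)$ in mean square, so our upper bounds apply to it too. The minimax risk is
\[
R_K(d)=\inf_{\hat\delta}\ \sup\ E\big(\hat\delta-\delta(d)\big)^2,
\]
where the infimum is over all estimators and the supremum is over all models satisfying Assumptions \ref{A1} and \ref{A2}. We fix $X$ and $B$ and let $K\to\infty$. The letters $c,C$ denote positive constants that may depend on $X$ and $B$, and
\[
\ell_K=\frac{\log K}{\log\log K}.
\]

Convex weights cannot be uniformly consistent in this model. Take $v=0$, $\gamma_t=c_{it}=\epsilon_{it}=0$, $\psi_t=B$ and $g_{0t}(y)=B\cdot1\{y>y_0\}$, and let $Z\sim N(0,1)$. However they are chosen, a difference of two convex combinations of control outcomes has mean at most $Bn_0P(Z>y_0)$. For large $y_0$ this is strictly less than $\delta(0)=B\{P(Z>y_0-B)-P(Z>y_0)\}$.

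\subsection{Construction of the weights}\label{weights}
For a row vector $x$ with first entry one, let
\[
m_t(x)=x(\gamma_t,\vartheta_t,\psi_t)',\qquad h(x)=x(X'X)^{-1}x'
\]
be its mediator mean and its leverage. The mean of $M_{1t}(d)$ is $m_t(x^d)$, where $x^d=(1,\varrho_1',d)$. We call unit $j$ \emph{replicable} if $x_j$ is an affine combination of the other rows of $X$. Equivalently, $h(x_j)<1$, or the $j$th coordinate vector is not in the column space of $X$. Every group of at least $v+2$ units with the same treatment status contains a replicable unit.

Fix a replicable unit $j$ with $D_j=d$ and a target row $x$, and drop $t$. We want to reweight $Y_j$ as though $M_j$ had mean $m(x)$. Let the columns of $U$ be an orthonormal basis of the part of the column space of $X$ orthogonal to $\one$. Put $\tau^2=1-1/J$, $\bar M=\one'M/J$ and
\[
a(x)=\tau^{-1}U'X(X'X)^{-1}x',\qquad a=a(x),\qquad b=a(x_j),\qquad A=I-bb'.
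\]
With $\bar m=E\bar M$ and $\omega=U'EM$, we have
\begin{equation}\label{lev}
m(x)=\bar m+\tau a(x)'\omega,\qquad h(x)=1/J+\tau^2|a(x)|^2.
\end{equation}
Replicability thus means $|b|<1$, so $A$ is positive definite. Define
\[
z=\frac{M_j-\bar M}{\tau},\qquad \xi=A^{-1/2}(U'M-bz),\qquad u=A^{1/2}\omega.
\]
Since $\operatorname{Cov}(U'M,z)=b$, the three statistics
\begin{equation}\label{ind}
\bar M\sim N(\bar m,1/J),\qquad z\sim N(b'\omega,1),\qquad \xi\sim N(u,I)
\end{equation}
are independent. Moving the mean of $M_j=\bar M+\tau z$ to $m(x)$ amounts to moving the mean of $z$ to $a'\omega$. Writing $\phi$ for the standard normal density, the required weight is
\begin{equation}\label{ratio}
\frac{\phi(z-a'\omega)}{\phi(z-b'\omega)}=\exp\Big(z\,p'u-\tfrac12u'Qu\Big)=:\Phi(z,u),
\end{equation}
where $p=A^{-1/2}(a-b)$ and $Q=A^{-1/2}(aa'-bb')A^{-1/2}$.

The vector $u$ changes every period and cannot be estimated consistently. Its monomials, however, can be estimated without bias. Let $H_k$ be the Hermite polynomials, defined by $e^{wy-w^2/2}=\sum_kH_k(y)w^k/k!$, so that $EH_k(\xi_i)=u_i^k$. Write $\Phi=\sum_k\Phi_k$ with $\Phi_k$ homogeneous of degree $k$ in $u$. Let $r_k(z,\xi)$ be obtained from $\Phi_k(z,u)$ by replacing each monomial $\prod_iu_i^{k_i}$ with $\prod_iH_{k_i}(\xi_i)$. Our weight is
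\[
W^x=\sum_{k=0}^Nr_k(z,\xi)=1+z\,p'\xi+\cdots.
\]
Computing it separately in each period gives the estimator
\begin{equation}\label{est}
\hat\delta(d)=\frac1K\sum_{t=1}^K\big(W_t^{x^1}-W_t^{x^0}\big)Y_{jt},
\qquad N=\Big\lceil\big(1+(\log\log K)^{-1/2}\big)\ell_K\Big\rceil.
\end{equation}
The weights may be negative. They use no model for the outcome trends $c_{it}$.

\subsection{Identification and rates}
Throughout this subsection, Assumptions \ref{A1}--\ref{A3} hold and $K$ is large.

\begin{theorem}\label{T1}
Let $d\in\{0,1\}$.
\begin{enumerate}
\item[(a)] If no unit with $D_j=d$ is replicable, then $\liminf_K R_K(d)>0$.
\item[(b)] If unit $j$ has $D_j=d$ and is replicable, the worst-case mean squared error of \eqref{est} is at most $K^{-1}e^{C\ell_K}$.
\item[(c)] If in addition $h(x)<1$ and $h(2x_j-x)<1$ for both $x=x^0$ and $x=x^1$, it is at most $C/K$.
\end{enumerate}
\end{theorem}

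There is thus nothing between inconsistency and the rate $K^{-1+o(1)}$. The condition in (c) concerns the target and its reflection through the unit whose outcome is used. The next result shows that the factor $e^{C\ell_K}$ cannot in general be removed. For $n_d\ge2$, define
\[
\Lambda_d=\frac{n_d+3n_{1-d}}{n_{1-d}(n_d-1)}.
\]
Note that $\Lambda_d-1$ has the same sign as $4/n_d+1/n_{1-d}-1$. If $n_d=1$, the only unit with status $d$ is not replicable and Theorem \ref{T1}(a) applies.

\begin{theorem}\label{T2}
Let $n_d\ge2$. Whatever the loadings,
\[
K R_K(d)\ \ge\
\begin{cases}
c&\text{if }\Lambda_d<1,\\
\exp(c\sqrt{\ell_K})&\text{if }\Lambda_d=1,\\
\Lambda_d^{(1+o(1))\ell_K}&\text{if }\Lambda_d>1.
\end{cases}
\]
These bounds, and Theorem \ref{T1}(a), remain true if every $g_{dt}$ and any fixed number of its derivatives are required to be bounded by $B$.
\end{theorem}

With one treated unit, the control rows of $X$ have rank $v+1$, and the treated row cannot help to replicate them. Moreover $\Lambda_0>1$. This gives the answer in the usual synthetic control setting.

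\begin{corollary}
Let $n_1=1$. If $n_0=v+1$, then $R_K(0)$ stays bounded away from zero. If $n_0\ge v+2$, then $R_K(0)=K^{-1+\Theta(1/\log\log K)}$.
\end{corollary}

A direct effect also requires a counterfactual for $c_{1t}$. Suppose that $c_{1t}=\sum_il_ic_{it}$ for all $t$, where the $l_i$ are known weights on the controls that sum to one. Let $j$ be a replicable control. Then the time average of $E[Y_{1t}(1,M_{1t}(1))-Y_{1t}(0,M_{1t}(1))]$ is estimated by
\[
\frac1K\sum_{t=1}^K\Big\{Y_{1t}-\sum_il_iY_{it}-\Big(W_t^{x^1}-\sum_il_iW_t^{x_i}\Big)Y_{jt}\Big\}.
\]
Its mean squared error is at most $K^{-1}e^{C\ell_K}$, by \eqref{mse} in the appendix applied to each weight.

\subsection{Relaxing the additional assumptions}\label{relax}
The loadings and the shock variance can be learned before the intervention.

\begin{proposition}\label{P1}
Modify Assumptions \ref{A1}--\ref{A3} so that $\nu_t\sim N(0,\sigma^2I_J)$, with $\sigma>0$ and the loadings unknown but $v$ known. Suppose that $T\ge K$ pre-intervention periods, independent of each other and of the later ones, follow \eqref{med} with $d=0$ and the same shock law. Suppose that over these periods $|\vartheta_t|\le B$ and the eigenvalues of $T^{-1}\sum\vartheta_t'\vartheta_t$ are bounded away from zero. Compute \eqref{est} from $M_t/\hat\sigma$, using principal component estimates of $\sigma$ and the loadings. Then the upper bounds of Theorem \ref{T1}(b),(c) and of Theorem \ref{T3} below hold for its squared error in the $O_p$ sense.
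\end{proposition}

Our rates rely on normality, but consistency does not.

\begin{proposition}\label{P2}
In Assumptions \ref{A1}--\ref{A3}, replace normality by the requirement that the $\nu_{it}$ are independent across units, with known, continuous and strictly positive densities $\phi_i$. Suppose also that $|\gamma_t|\le B$ and $|g_{dt}|\le B$. If some unit with $D_j=d$ is replicable, then $R_K(d)\to0$.
\end{proposition}

\section{A fully solved example}\label{example}
\subsection{Framework and result}
Let $v=0$, so that the untreated mediators share the mean $\gamma_t$. The outcome trends $c_{it}$ may still differ arbitrarily across units, within their bound. A unit is now replicable if and only if another unit has the same treatment status, and our upper and lower bounds meet.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold with $v=0$. If $n_d=1$, then $\liminf_K R_K(d)>0$. If $n_d\ge2$, then
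\[
K R_K(d)=
\begin{cases}
\Theta(1)&\text{if }\ 4/n_d+1/n_{1-d}<1,\\[3pt]
\exp\big\{\Theta\big(\sqrt{\ell_K}\big)\big\}&\text{if }\ 4/n_d+1/n_{1-d}=1,\\[3pt]
\Big(\dfrac{n_d+3n_{1-d}}{n_{1-d}(n_d-1)}\Big)^{(1+o(1))\ell_K}&\text{if }\ 4/n_d+1/n_{1-d}>1.
\end{cases}
\]
The estimator \eqref{est} attains the stated rate in each case.
\end{theorem}

\subsection{Implications}
\textbf{One treated unit.} Two controls suffice for $\delta(0)$, and one does not. The minimax risk exceeds $1/K$ by the factor
\[
\Big(\frac{n_0+3}{n_0-1}\Big)^{(1+o(1))\log K/\log\log K}.
\]
More donors bring the base closer to one, but no fixed donor pool removes the factor.

\medskip\noindent\textbf{Several treated units.} The smallest donor pool that gives the rate $1/K$ for $\delta(0)$ is as follows.
\begin{center}
\begin{tabular}{lcccccc}\hline
Treated units&1&2&3&4&5&$\ge6$\\
Controls needed&impossible&9&7&6&6&5\\\hline
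\end{tabular}
\end{center}
The boundary cases are $(n_1,n_0)=(2,8)$, $(3,6)$ and $(5,5)$. Further treated units help only through their mediators, which carry information on $\psi_t$.

\medskip\noindent\textbf{The second decomposition.} For $\delta(1)$, two treated units and one control give the rate $K^{-1+o(1)}$. Linearity of $\rho_t$ is not needed, and neither is a treated unit whose mediator is close to $M_{1t}(0)$.

\medskip\noindent\textbf{Direct effects.} Given known weights $l_i$ that balance $c_{it}$ as above, the average of $Y_{1t}-\sum_il_iY_{it}$ is unbiased for the average total effect and has variance $O(1/K)$. Subtracting $\hat\delta(d)$ gives the upper bounds of Theorem \ref{T3} for the corresponding direct effect.

\section{Conclusions}\label{concl}
For effects averaged over a long post-intervention period, a model for the distribution of the mediator can replace both the linearity and the exact matching on which MASC rests. In the Gaussian factor model, one replicable unit in the relevant group is necessary and sufficient for uniform consistency, and the loss relative to the parametric rate is smaller than any power of $K$.

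The results are asymptotic and do not cover the effect in a single period. They require an exogenous mediator and a response shared by units with the same status. For general loadings we have a sufficient and a necessary condition for the rate $1/K$. We have shown that they coincide, and found the constant in the exponent, only for $v=0$.

\section*{Appendix}
\appendix
We use Gaussian hypercontractivity \citep[Chapter 5]{Jan}: a polynomial $P$ of degree at most $k$ in a Gaussian vector satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$. The letters $Z,Z'$ denote standard normal variables independent of everything else.

\section{Derivation of the Upper Bounds}\label{appU}
We keep the notation of Section \ref{weights}. By Assumption \ref{A2}, $|\omega|$ and $|\bar m-\gamma|$ are bounded. Hence $f=c_j+g_d$ satisfies $|f(y)|\le C(1+|y-\bar m|)$, and $E(Y_j^2\mid M)\le C\{1+(M_j-\bar m)^2\}$. Let $E_0$ denote expectation when $\omega=0$, and put $V_k=E_0r_k^2$. Let $\Lambda\ge0$ be the largest of all the eigenvalues of $2pp'-Q$ and of $Q$.

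\begin{lemma}\label{L1}
For every $N\geq1$:
\begin{enumerate}
\item[(i)] $|E[W^xf(M_j)]-Ef(m(x)+Z)|\le e^{CN}N^{-N/2}$.
\item[(ii)] For $s\ge0$ with $s\Lambda<1$,
\begin{equation}\label{gf}
\sum_{k\ge0}V_ks^k=\det\{I-s(2pp'-Q)\}^{-1/2}\det(I-sQ)^{-1/2}.
\end{equation}
\item[(iii)] $E[(W^x)^2\{1+(M_j-\bar m)^2\}]\le\mathcal V_N$, where $\mathcal V_N=C$ if $\Lambda<1$ and $\mathcal V_N=\Lambda^Ne^{C\sqrt N}$ if $\Lambda\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bar f(z)=Ef(\bar M+\tau z)$ for fixed $z$, so that $|\bar f(z)|\le C(1+|z|)$. By \eqref{ind},
\[
E[W^xf(M_j)]=\int\bar f(z)\,\phi(z-b'\omega)\sum_{k\le N}\Phi_k(z,u)\,dz.
\]
By \eqref{lev}, \eqref{ratio} and $1/J+\tau^2=1$, the same integral with the full series equals $Ef(m(x)+Z)$. Cauchy's estimate for $w\mapsto\Phi(z,wu)$ on the circle $|w|=2\sqrt N$ gives
\[
\sum_{k>N}|\Phi_k(z,u)|\le N^{-N/2}\exp(C\sqrt N|z|+CN).
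\]
Integrating this bound proves (i).

(ii) Let $\zeta=(y+\mathrm i\tilde y)/\sqrt2$, where $y,\tilde y$ are standard normal vectors independent of each other and of $z$. The monomials $\prod\zeta_i^{k_i}$ are orthogonal with squared norms $\prod k_i!$. So are the products $\prod H_{k_i}(\xi_i)$ under $E_0$. Parseval's identity, followed by integration over $z$, therefore gives
\begin{align*}
\sum_kV_ks^k=E_0|\Phi(z,\sqrt s\,\zeta)|^2
&=E_0\exp\Big(\sqrt{2s}\,z\,p'y-\tfrac s2y'Qy+\tfrac s2\tilde y'Q\tilde y\Big)\\
&=E\exp\Big(\tfrac s2y'(2pp'-Q)y+\tfrac s2\tilde y'Q\tilde y\Big).
\end{align*}
The last expectation is the right side of \eqref{gf}.

(iii) Let $L$ be the likelihood ratio of $(z,\xi)$ with respect to $\omega=0$. Norms in this paragraph are under $E_0$. As $\omega$ is bounded, $\|(1+z^2)L\|_q\le e^{Cq}$ for $q\ge1$. The polynomial $r_k$ has degree at most $2k$. For $k\ge1$, integrate out $\bar M$ and apply H\"older's inequality and hypercontractivity:
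\begin{align*}
E[r_k^2\{1+(M_j-\bar m)^2\}]&\le C\,\|r_k\|_{2+2/\sqrt k}^2\,\|(1+z^2)L\|_{1+\sqrt k}\\
&\le(1+2/\sqrt k)^{2k}e^{C\sqrt k}V_k\le e^{(C+4)\sqrt k}V_k.
\end{align*}
If $\Lambda<1$, then \eqref{gf} is finite for some $s>1$, so $V_k$ decays geometrically. If $\Lambda\ge1$, taking $s=k/\{(k+1)\Lambda\}$ gives $V_k\le e\Lambda^k(k+1)^{v+1}$. In both cases the triangle inequality over $k\le N$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b),(c)]
The choice of $N$ in \eqref{est} satisfies $N=(1+o(1))\ell_K$. For any fixed $C$ it also satisfies $N(\log N-C)\ge\log K$ for large $K$. The squared bias in Lemma \ref{L1}(i) is therefore at most $1/K$. By independence over $t$,
\begin{equation}\label{mse}
E\Big(\frac1K\sum_t\big\{W_t^xY_{jt}-c_{jt}-Eg_{dt}(m_t(x)+Z)\big\}\Big)^2\le\frac{C\mathcal V_N}{K}.
\end{equation}
Apply this to $x^1$ and $x^0$. The terms $c_{jt}$ cancel in the difference, which proves (b). Next, direct expansion gives
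\begin{equation}\label{refl}
\begin{aligned}
I-Q&=A^{-1/2}(I-aa')A^{-1/2},\\
I-(2pp'-Q)&=A^{-1/2}\{I-(2b-a)(2b-a)'\}A^{-1/2}.
\end{aligned}
\end{equation}
So $\Lambda<1$ if and only if $|a|<1$ and $|2b-a|<1$. By \eqref{lev}, these inequalities say that $h(x)<1$ and $h(2x_j-x)<1$. This proves (c).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T3}]
When $v=0$, all of $a,b,p,Q$ are scalars. For $x=x^d$ we have $a=b$ and $W^x=1$. For $x=x^{1-d}$, a suitable choice of the sign of $U$ gives
\begin{equation}\label{ab}
a=\frac{n_d}{\sqrt{n_0n_1(J-1)}}\in(0,1],\qquad b=-\frac{n_{1-d}}{\sqrt{n_0n_1(J-1)}}\in(-1,0).
\end{equation}
Consequently
\[
2p^2-Q=\frac{(a-b)(a-3b)}{1-b^2}=\Lambda_d,\qquad Q=\frac{n_d-n_{1-d}}{n_{1-d}(n_d-1)}.
\]
Since $|Q|<\Lambda_d$, we have $\Lambda=\Lambda_d$, and \eqref{mse} gives all three upper bounds.
\end{proof}

In this case the right side of \eqref{gf} is $(1-\Lambda_ds)^{-1/2}(1-Qs)^{-1/2}$. Convolving the two binomial series and using $|Q|<\Lambda_d$ shows that
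\begin{equation}\label{Vk}
V_k\sim(1-Q/\Lambda_d)^{-1/2}\,\Lambda_d^k/\sqrt{\pi k}.
\end{equation}
The lower bounds in Theorem \ref{T3} are special cases of Theorems \ref{T1}(a) and \ref{T2}, which we prove next.

\section{Derivation of the Lower Bounds}\label{appL}
Let $G=\{i:D_i=d\}$. A \emph{one-period prior} is a joint law for admissible $(\gamma,\vartheta,\psi)$ and a function $\Gamma:\mathbb R\to\mathbb R$, independent of the shocks $\nu$. It may depend on $K$. Taking expectations over both the prior and the shocks, define
\[
\Delta=E\big[\Gamma(M_1(1))-\Gamma(M_1(0))\big],\qquad
\mathcal I=\sum_{i\in G}E\Big[\big(E[\Gamma(M_i)\mid M]\big)^2\Big].
\]

\begin{lemma}\label{L2}
There is $c_1>0$, depending only on $n_d$, with the following property. Suppose that $|\Gamma|\le\eta_K\le\min(B,1/2)$ for non-random $\eta_K$, that $K\mathcal I\le c_1$, and that $\eta_K^2=o(K\Delta^2)$. Then $R_K(d)\ge c_1\Delta^2$ for large $K$.
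\end{lemma}

\begin{proof}
Choose a random variable $\varsigma\in[-1,1]$ with $E\varsigma=\kappa>0$ and $E\varsigma^k=0$ for odd $k$ with $3\le k\le n_d$. To obtain one, perturb the uniform density by a small odd polynomial that is orthogonal to these powers but not to the first power.

Define two priors on the model, indexed by $\pm$. Independently in each period, draw from the one-period prior, draw an independent $\varsigma$, and set $g_d=\pm\varsigma\Gamma$, $g_{1-d}=0$ and $c_i=0$. Outcomes outside $G$ are zero. Given the parameters and $M$, outcomes in $G$ are independent, take values in $\{-1,1\}$, and have means $g_d(M_i)$. Every realization satisfies Assumptions \ref{A1} and \ref{A2}.

The law of $M$ is the same under both priors. Given $M$, the outcome pattern $y\in\{-1,1\}^G$ has probability
\[
P_\pm(y\mid M)=2^{-n_d}E\Big[\prod_{i\in G}\{1\pm y_i\varsigma\Gamma(M_i)\}\,\Big|\,M\Big]\ge4^{-n_d}.
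\]
Expand the product. Terms of even order are the same under both priors, and terms of odd order at least three vanish. Hence
\[
P_+(y\mid M)-P_-(y\mid M)=2^{1-n_d}\kappa\sum_{i\in G}y_iE[\Gamma(M_i)\mid M].
\]
The one-period $\chi^2$ divergence is thus at most $\mathcal I$ times a constant depending on $n_d$. For small $c_1$, the two laws of the full sample are within $1/2$ in total variation.

Under the two priors, $\delta(d)$ has mean $\pm\kappa\Delta$ and variance at most $4\eta_K^2/K=o(\Delta^2)$. Under one of them, any given estimator fails to have the sign of that mean with probability at least $1/4$. Its Bayes risk is then at least $(1/4-o(1))\kappa^2\Delta^2/4$.
\end{proof}

\subsection{No replicable unit}
\begin{proof}[Proof of Theorem \ref{T1}(a)]
The coordinate vectors $e_i$, $i\in G$, lie in the column space of $X$. Let $s_i$, $i\in G$, be independent uniform signs. For small $\beta>0$ and small $|\psi_0|$, the mean vector
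\[
\psi_0(D-d\one)+\beta\sum_{i\in G}s_ie_i
\]
therefore corresponds to admissible parameters. For a smooth compactly supported function $\chi$, set
\[
\Gamma(y)=\chi(y)\prod_{i\in G}s_ie^{-\beta s_iy}.
\]
Given $M$, the signs are independent, with probabilities proportional to $e^{\beta s_iM_i}$. Thus $E[s_ie^{-\beta s_iM_i}\mid M]=0$, so $E[\Gamma(M_i)\mid M]=0$ for every $i\in G$. This shows that $\mathcal I=0$.

Given the signs, the mean of $M_1(d')$ is $\psi_0(d'-d)+L_{d'}(s)$, where $L_{d'}$ is linear and does not depend on $\psi_0$. Therefore $\Delta=\int\chi(F_1-F_0)$, where
\[
F_{d'}(y)=E\Big[\phi\big(y-\psi_0(d'-d)-L_{d'}(s)\big)\prod_{i\in G}s_ie^{-\beta s_iy}\Big].
\]
The number $F_d(1)$ does not depend on $\psi_0$. As a function of $\psi_0\in\mathbb R$, $F_{1-d}(1)$ is analytic and integrable, with integral $(-\sinh\beta)^{n_d}\ne0$. It is therefore not constant on any interval. Choose a small $\psi_0$ with $F_1(1)\ne F_0(1)$, and let $\chi$ be a small bump near $y=1$. Then $\Delta$ is a nonzero constant and Lemma \ref{L2} applies. Scaling $\chi$ down also bounds any fixed number of derivatives of $\Gamma$ by $B$.
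\end{proof}

\subsection{From polynomials to priors}
From now on $n_d\geq2$ and $\vartheta_t=0$. This submodel is available for all loadings and coincides with the model for $v=0$. We use $U,\omega,a,b$ from that case, as in \eqref{ab}. Fix $\omega_0>0$ such that $|\omega|\le2\omega_0$ implies $|\psi|\le B$, and fix a centre $\omega_*\in\{0,\omega_0\}$. Define two laws for a pair $(z,S)$. Under both, $S\sim N(0,1)$, and
\[
P_b:\ z=bS+\sqrt{1-b^2}\,Z,\qquad P_a:\ z=(a-b)\omega_*+aS+\sqrt{1-a^2}\,Z.
\]

\begin{lemma}\label{L3}
Let $N\to\infty$ with $N\le(1-\varepsilon)\ell_K$ for a fixed $\varepsilon>0$. Let $f=f_N(z,S)$ be a polynomial of total degree at most $2N$ and of degree at most $N$ in $S$, with $E_bf^2=1$. If $\Delta_N=|E_af-E_bf|$ is bounded away from zero, then $R_K(d)\ge c\Delta_N^2/K$ for large $K$. This remains true under the derivative bounds of Theorem \ref{T2}.
\end{lemma}

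\begin{proof}
We construct a prior under which the regression of $\Gamma(M_i)$ on $M$ is governed by $f$. Write $\tilde H_k=H_k/\sqrt{k!}$.

\medskip\noindent\emph{Step 1: the variable $z$.} Cauchy's estimate on $|w|=\sqrt N$, applied to the generating function of $H_k$, gives $|\tilde H_k(y)|\le2^N\exp(\sqrt N|y|+N/2)$ for $k\le2N$ and complex $y$. The coefficients of $f$ in a product Hermite basis that is orthonormal for $P_b$ are at most one in absolute value. So, for complex arguments,
\[
|f(z,S)|\le\exp\{CN+C\sqrt N(|z|+|S|)\}.
\]
Write $f=\sum_{k\le N}q_k(z)\tilde H_k(S)$, where $q_k(z)=E[f(z,Z)\tilde H_k(Z)]$. Put $\sigma_J=(J-1)^{-1/2}$ and $\check q_k(y)=Eq_k(y+\mathrm i\sigma_JZ)$. This is a real polynomial with $E\check q_k(z+\sigma_JZ)=q_k(z)$. It satisfies $|\check q_k(y)|\le\exp(CN+C\sqrt N|y|)$ for complex $y$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For a constant $L$, define
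\[
\Gamma_k(y)=\chi\big(y/(L\sqrt N)\big)\check q_k(y),\qquad\bar\Gamma_k(z)=E\Gamma_k(z+\sigma_JZ).
\]
Under either $P_a$ or $P_b$, Jensen's and H\"older's inequalities give $\|\bar\Gamma_k\|_4\le e^{CN}$ and
\begin{equation}\label{err1}
\|\bar\Gamma_k-q_k\|_4\le\|\check q_k(z+\sigma_JZ)\|_8\,P(|z+\sigma_JZ|>L\sqrt N)^{1/8}\le e^{-N},
\end{equation}
provided $L$ is large enough. Fix such an $L$. Then $\Gamma_k$ is bounded by $e^{CN}$. By Cauchy's estimate for $\check q_k$, so is any fixed number of its derivatives.

\medskip\noindent\emph{Step 2: the variable $S$.} Let $\pi$ be the uniform law on $[-\omega_0,\omega_0]$, and let $\mathcal L_i$ be its orthonormal Legendre polynomials. For $i\le2N$, their coefficients and their values on this interval are at most $e^{CN}$ in absolute value. For $k\le N$, set
\[
\Psi_k(w)=\sqrt{k!}\sum_{i\le2N}\big(\text{coefficient of $w^k$ in }\mathcal L_i\big)\,\mathcal L_i(w).
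\]
Then $|\Psi_k|\le e^{CN}\sqrt{N!}$ on the interval. Expanding $w^l$ in the $\mathcal L_i$ shows that $\int\Psi_k(w)w^l\,d\pi=\sqrt{k!}\,1\{l=k\}$ for $l\le2N$. Consequently
\[
\int\Psi_k(w)e^{wS-w^2/2}\,d\pi(w)=\tilde H_k(S)+\mathcal R_k(S),
\]
where $\mathcal R_k$ collects the Hermite terms of degree above $2N$. Since $\|\tilde H_l\|_4\le3^{l/2}$ and $(2N+i)!\ge(N!)^2\,i!$,
\begin{equation}\label{err2}
\|\mathcal R_k\|_4\le e^{CN}\sqrt{N!}\sum_{l>2N}\frac{(\sqrt3\,\omega_0)^l}{\sqrt{l!}}\le\frac{e^{C'N}}{\sqrt{N!}}.
\end{equation}
Define
\[
F(z,S)=\int\sum_{k\le N}\bar\Gamma_k(z)\Psi_k(w)\,e^{wS-w^2/2}\,d\pi(w).
\]
By \eqref{err1}, \eqref{err2} and H\"older's inequality, $\|F-f\|_2\to0$ under both $P_a$ and $P_b$.

\medskip\noindent\emph{Step 3: the prior.} Draw $\bar m\sim N(0,\Omega^2)$ and $w\sim\pi$ independently, and set $\omega=\omega_*+w$. These determine admissible $(\gamma,\psi)$. For a small constant $c_0$, let
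\[
\Gamma(y)=\frac{c_0}{\sqrt K}\sum_{k\le N}\Gamma_k\Big(\frac{y-\bar m}{\tau}-b\omega_*\Big)\Psi_k(w).
\]
We have $N!\le K^{1-\varepsilon}$ and $e^{CN}=K^{o(1)}$. Hence $\Gamma$, and any fixed number of its derivatives, is bounded by $K^{-\varepsilon/2+o(1)}$.

Given $(\bar m,w)$, evaluate the argument of $\Gamma_k$ at $y=M_1(d)$. It is distributed as $z+\sigma_JZ$ with $z\sim N(bw,1)$. At $y=M_1(1-d)$ the same holds with $z\sim N((a-b)\omega_*+aw,1)$. These are the laws of $z$ under $P_b$ and $P_a$, respectively, after tilting by $e^{wS-w^2/2}$. For every $\Omega$, therefore,
\[
|\Delta|=\frac{c_0}{\sqrt K}\,|E_aF-E_bF|=\frac{c_0}{\sqrt K}\,(\Delta_N+o(1)).
\]

It remains to bound $\mathcal I$. For $i\in G$, put $z_i=(M_i-\bar M)/\tau-b\omega_*$ and $S=U'M-\omega_*$. When $w=0$, the pair $(z_i,S)$ has law $P_b$. The likelihood ratio of $M-\bar M\one$ with respect to $w=0$ is $e^{wS-w^2/2}$. Its prior average $\Pi(S)$ is at least $e^{-\omega_0^2/2}$, because $\pi$ is symmetric.

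At $y=M_i$, the argument of $\Gamma_k$ is $z_i+(\bar M-\bar m)/\tau$. The pair $(\bar m,\bar M)$ is independent of $(w,M-\bar M\one)$. Given $\bar M$, the variable $(\bar M-\bar m)/\tau$ is normal. As $\Omega\to\infty$ with $K$ fixed, its conditional mean tends to zero in probability and its conditional variance tends to $\sigma_J^2$. Since the $\Gamma_k$ are bounded and Lipschitz, Bayes' rule gives
\[
E[\Gamma(M_i)\mid M]-\frac{c_0}{\sqrt K}\,\frac{F(z_i,S)}{\Pi(S)}\longrightarrow0
\]
in mean square. Thus $K\mathcal I\to n_dc_0^2E_b(F^2/\Pi)\le Cc_0^2$. Choose $c_0$ small and then $\Omega=\Omega_K$ large, so that $K\mathcal I\le c_1$. Lemma \ref{L2} completes the proof.
\end{proof}

\subsection{Choice of the polynomial}
\begin{proof}[Proof of Theorem \ref{T2}]
First take $\omega_*=0$ and put $\xi=(S-bz)/\sqrt{1-b^2}$. In one dimension, $\Phi(z,u)=\sum_k\pi_k(z)u^k$ for polynomials $\pi_k$ of degree at most $k$, and $r_k=\pi_k(z)H_k(\xi)$. Thus $r_k$ has total degree at most $2k$ and degree at most $k$ in $S$. With $u=\sqrt{1-b^2}\,\omega$,
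\[
e^{\omega S-\omega^2/2}=e^{b\omega z-b^2\omega^2/2}\,e^{u\xi-u^2/2},\qquad
E_a\big[e^{\omega S-\omega^2/2}\mid z\big]=e^{a\omega z-a^2\omega^2/2}.
\]
Hence $E_a[e^{u\xi-u^2/2}\mid z]=\Phi(z,u)$, that is, $E_a[H_k(\xi)\mid z]=k!\,\pi_k(z)$. As $z$ is standard normal under both laws, for $k\ge1$ we obtain
\[
E_ar_k=k!\,E\pi_k(Z)^2=E_br_k^2=V_k,\qquad E_br_k=0.
\]
Let $N=\lfloor(1-\varepsilon)\ell_K\rfloor$. Lemma \ref{L3} with $f=r_1/\sqrt{V_1}$, where $V_1=p^2>0$, gives $KR_K(d)\ge c$. If $\Lambda_d>1$, take $f=r_N/\sqrt{V_N}$ instead. By \eqref{Vk},
\[
KR_K(d)\ge cV_N=\Lambda_d^{(1-\varepsilon+o(1))\ell_K}.
\]
Since $\varepsilon$ is arbitrary, this proves the third case.

Finally let $\Lambda_d=1$, so that $a-2b=1$ by \eqref{refl}. Take $\omega_*=\omega_0$, an even $N\sim\ell_K/2$, and
\[
f=\tilde H_N\big((z+S)/\sqrt{2+2b}\big).
\]
Under $P_b$ the argument is standard normal, so $E_bf=0$ and $E_bf^2=1$. Under $P_a$ it has mean $\mu=(a-b)\omega_0/\sqrt{2+2b}>0$ and variance $(1+a)/(1+b)=2$. Since $EH_N(\mu+Z+Z')=E(\mu+Z)^N$,
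\[
\Delta_N=\frac{E(\mu+Z)^N}{\sqrt{N!}}\ge\frac{e^{-\mu^2/2}}{\sqrt{N!}}\int_{\sqrt N}^{\sqrt N+1}y^Ne^{\mu y}\phi(y)\,dy\ge cN^{-1/4}e^{\mu\sqrt N}.
\]
The last step uses Stirling's formula and the bound $y^N\phi(y)\ge c(N/e)^{N/2}$ on the range of integration. Lemma \ref{L3} now gives the second case.
\end{proof}

\section{Estimated Loadings and Non-Gaussian Shocks}
\begin{proof}[Proof of Proposition \ref{P1}]
Let $\hat\Sigma$ be the pre-intervention average of $(M_t-\bar M_t\one)(M_t-\bar M_t\one)'$. Then $\|\hat\Sigma-E\hat\Sigma\|=O_p(T^{-1/2})$. On $\one^\perp$, the matrix $E\hat\Sigma-\sigma^2I$ has rank $v$. Its range is spanned by the centred loadings, and its nonzero eigenvalues are bounded away from zero. A replicable unit exists, so $J-1>v$.

Estimate the span of the centred loadings by the leading $v$ eigenvectors of $\hat\Sigma$, and $\sigma^2$ by the mean of its remaining eigenvalues on $\one^\perp$. By the eigenvalue gap, both errors are $O_p(K^{-1/2})$. The estimator depends on the loadings only through their span together with $\one$. We may therefore choose the basis so that $\|\hat\varrho-\varrho\|+|\hat\sigma-\sigma|=O_p(K^{-1/2})$.

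Condition on the pre-intervention data, on the event that this error is at most $LK^{-1/2}$ for a fixed $L$. Let $P$ be the law of $M_t$, and let $P'$ be the law obtained by substituting $(\hat\varrho,\hat\sigma)$ for $(\varrho,\sigma)$. These are Gaussian laws with $\chi^2(P\|P')\le C/K$. Lemma \ref{L1} applies under $P'$. Its constants are locally uniform in $(\varrho,\sigma)$, and $\Lambda$ changes by $O(K^{-1/2})$, so its bounds change by at most a constant factor.

We pass from $P'$ to $P$ using $|E_Pq-E_{P'}q|\le CK^{-1/2}(E_{P'}q^2)^{1/2}$. The mean of $W^xf(M_j)$ changes by at most $C(\mathcal V_N/K)^{1/2}$. By hypercontractivity, the expectation in Lemma \ref{L1}(iii) changes by at most $K^{-1/2}e^{CN}=o(1)$. The same inequality for the law of $M_{1t}(d')$ shows that the target changes by $O(K^{-1/2})$. Hence the bound \eqref{mse} holds conditionally for $x^0$ and $x^1$, and letting $L$ grow proves the result.
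\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
The parameter $\theta=(\gamma,\vartheta,\psi)$ ranges over a compact set $\mathcal K$. Since $j$ is replicable, $\theta$ is a linear function of the vector $m_{-j}=(m(x_i))_{i\ne j}$. Consider the linear space of functions $\theta\mapsto E_\theta r(M_{-j})$ with $r$ bounded. Characteristic functions do not vanish near zero, so this space contains $\cos(s'm_{-j})$ and $\sin(s'm_{-j})$ for all small $s$. Its uniform closure contains their derivatives in $s$ at zero, hence all polynomials in $\theta$, hence $C(\mathcal K)$.

Fix $\varepsilon>0$ and $d'\in\{0,1\}$, and choose $L$ with $P_\theta(|M_1(d')|>L)\le\varepsilon$ on $\mathcal K$. The ratio $\phi_1(y-m(x^{d'}))/\phi_j(y-m(x_j))$ is continuous on $[-L,L]\times\mathcal K$. It is therefore uniformly within $\varepsilon$ of a finite sum $\sum_ky^kE_\theta r^{(k)}(M_{-j})$ with bounded $r^{(k)}$. The weight
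\[
W=1\{|M_j|\le L\}\sum_kM_j^k\,r^{(k)}(M_{-j})
\]
is bounded. Because $M_j$ and $M_{-j}$ are independent, $E(WY_j)$ is within $4B\varepsilon$ of $c_j+Eg_d(M_1(d'))$. Using these weights in \eqref{est} gives bias at most $8B\varepsilon$ and variance $O(1/K)$. Since $\varepsilon$ is arbitrary, $R_K(d)\to0$.
\end{proof}

\end{document}
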